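# Unbiased Selective Encoding Policies for Information Freshness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Status updates with i.i.d. values from a known pmf arrive as a Poisson process of rate $\lambda$ at a transmitter that has no buffer and does not preempt. Selective encoding lowers the age of information by assigning codewords only to the most probable values, so the receiver sees a censored source. We ask whether age can still be lowered when the delivered values must have exactly the source pmf. We show that it can, if a shared random seed changes the selected set after each update. For every finite pmf and every $\lambda$, we give an explicit formula for the minimum average age of unbiased policies, accurate to an absolute additive constant. For real codeword lengths and sources whose entropy $H$ grows while the varentropy is $o(H)$, we find the minimum up to $o(1)$. It equals $\frac32H-\frac32\log_2\frac{3\lambda}{\mathrm e\ln2}$ for $\lambda\ge\frac{\ln2}{3}$, and selection gains nothing below this rate. In the same regime, we find the minimum age when each discarded update is announced by an empty symbol that does not reset the age. No arrival rate then brings the age more than $\frac32\log_2\frac3{\mathrm e}\approx0.213$ below $\frac32H$, and this constant is sharp.

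## I. Introduction

The age of information at a receiver is the time elapsed since the generation of the newest update that it holds [1]. When updates are sent over a bit pipe, their service times are their codeword lengths. The source code therefore determines how fresh the receiver can be kept.

In this work, we consider the system of Bastopcu, Buyukates and Ulukus [2]. Updates with i.i.d. values arrive as a Poisson process, and those that find the transmitter busy are lost. Their *highest $k$ selective encoding* policy gives codewords to the $k$ most probable values and discards the rest. The transmitter waits longer but sends shorter codewords, and the average age falls. The price is that some values are never reported. Reference [2] offers two remedies: sending the remaining values with some probability, and announcing them with an empty symbol. Neither gives the receiver a sample from the source pmf, unless every value is always encoded.

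This raises the question that we study. *Does the benefit of selective encoding come from distorting the source, or is it available to a receiver that needs an unbiased sample?*

The closest works are [2]–[6]. Mayekar, Parag and Tyagi [3] design prefix codes for timely updates, prove an entropy lower bound on age, and consider randomized skipping with a fixed code. Reference [4] treats random arrivals with a queue, and [5] selects a fixed set of values by importance. Sun *et al.* [6] find the optimal pause between updates for a given service distribution. To our knowledge, selection under a constraint on the delivered distribution has not been studied. Without shared randomness, every unbiased policy has age at least $\frac32H+\frac1{2\lambda}$, where $H$ is the source entropy.

We first introduce *rotating window encoding*, which goes below this bound. The pmf is laid out on a circle. The highest $k$ policy accepts the values in a fixed window of this circle, and we rotate the window at random after each update. The delivered values are then exactly i.i.d. with the source pmf, and a window of width $q$ shortens codewords by about $\log_2(1/q)$ bits.

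Next, we prove a Kraft inequality that accounts for the waiting time. It shows that a rotating window with suitable widths and pauses is within an absolute constant of the best unbiased policy, for every pmf and arrival rate (Theorem 2). For real lengths and sources with large entropy and varentropy $o(H)$, we obtain the minimum age up to $o(1)$ (Theorem 3). A fixed width with mean waiting time $\max\{1/\lambda,3/\ln2\}$ is then asymptotically optimal, even among policies that only preserve long-run frequencies. Lastly, in the same regime, we show that the empty symbol replaces a gain that grows as $\frac32\log_2\lambda$ with a bounded one (Theorem 4).

Several of our tools have precedents. The rotation is borrowed from systematic sampling [7]. Rejection sampling with shared randomness is standard in channel simulation [8], [9], where the samples are shared and an index is sent; here the samples are private and a value is sent. The unweighted case of our Kraft inequality combines the runtime bound for causal rejection samplers [9] with Barron's bound on codeword lengths [10]. Our pause is the water-filling rule of [6], and we linearize the age as in [11].

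## II. System Model and Problem Formulation

Updates arrive as a Poisson process of rate $\lambda$, and we write $a=1/\lambda$. Their values are i.i.d. with a positive pmf $P$ on a finite set $\mathcal X$. Logarithms are to base 2, $t^+=\max\{t,0\}$, and $\log^+t=(\log t)^+$. Let $\imath(x)=-\log P(x)$. The entropy $H$ and the varentropy $V$ are the mean and variance of $\imath(X)$ for $X\sim P$.

The channel is noiseless and carries one bit per unit time. There is no buffer and no preemption. The two nodes share a random seed, and the transmitter also has private coins. Both are independent of the arrivals.

### A. Selective Encoding with a Changing Codebook

When update $j$ is delivered (at time 0 for $j=0$), the nodes choose a length function $c_j:\mathcal X\to[0,\infty]$ with
$$\sum_x2^{-c_j(x)}\le1.\tag{1}$$
It may depend on the seed and on the values delivered so far. The values of finite length form the selected set. As in [2], lengths are real unless stated otherwise. The receiver does not use timing to decode.

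The transmitter then chooses one later arrival with a selected value and sends it at once. It may use any causal rule, that is, any stopping time with respect to the seed, the coins and the arrivals. Other arrivals are discarded silently.

Let $T_j$, $X_j$ and $L_j=c_{j-1}(X_j)$ be the arrival time, value and length of the $j$th transmitted update. The waiting time and the update cycle are
$$W_j=T_{j+1}-T_j-L_j,\qquad Y_j=L_j+W_j.$$
We assume $\mathbb E[Y_j^2]<\infty$. The receiver's record is $\mathcal H_j=\sigma(T_i,X_i,L_i:i\le j)$.

### B. Rotating Window Encoding

Divide a circle of unit length into arcs of lengths $P(x)$. A *window* of width $q\in(0,1]$ is the arc $[U,U+q)$, where $U$ is a fresh uniform variable taken from the seed for each update. Let $A(x)$ be the length of the overlap between the window and the arc of $x$.

While the window is open, an arrival with value $x$ is accepted with probability $A(x)/P(x)$. Its codeword length is $\log(q/A(x))$. Since $\sum_xA(x)=q$, these lengths satisfy (1).

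If the arcs are in decreasing order, then fixing $U=0$ and $q=P(x_1)+\dots+P(x_k)$ gives the highest $k$ policy with Shannon lengths.

### C. Selective Encoding with an Empty Symbol

In this variant, every arrival that finds the transmitter idle is either sent or announced by an empty symbol $x_e$. The empty symbol does not reset the age. The Kraft sum includes $x_e$, and the codebook may change after every codeword, including an empty one. The variables $T_j,X_j,L_j$ refer to nonempty updates, so $W_j$ includes the time spent on empty symbols. This variant is used only in Section VI and in the comparison of Section VII.

### D. Problem Formulation

The area under the age curve associated with cycle $j$ is $Q_j=\frac12Y_j^2+Y_jL_{j+1}$ [2]. Following [6], we define the average age as
$$\Delta=\limsup_{N\to\infty}\frac{\sum_{j=1}^N\mathbb E[Q_j]}{\sum_{j=1}^N\mathbb E[Y_j]}.\tag{2}$$

A policy is **unbiased** if, for every $j\ge0$, the value $X_{j+1}$ has pmf $P$ and is independent of $(\mathcal H_j,T_{j+1})$. This is the property enjoyed by any sampler that does not look at the value it is about to send.

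A policy is **balanced** if $\frac1N\sum_{j\le N}\Pr(X_j=x)\to P(x)$ for every $x$. Unbiased policies are balanced.

We denote the infimum of $\Delta$ over these two classes by $\Delta_u$ and $\Delta_b$. With the empty symbol, we write $\Delta_{u,e}$ and $\Delta_{b,e}$.

## III. Average Age Analysis

We begin with a single window.

**Lemma 1.** *Open a window of width $q$, and let $X$ and $L$ be the value and length of the first accepted update. Its waiting time is exponential with mean $1/(\lambda q)$ and is independent of $(U,X,L)$. Moreover, $X\sim P$ and*
$$L=(\imath(X)+\log q)^++D,\tag{3}$$
*where $D\ge0$ and, for $d\ge0$,*
$$\Pr(D>d\mid X=x)\le2^{-|\imath(x)+\log q|}\,4^{-d}.\tag{4}$$
*In particular, $\mathbb E[D\mid X=x]\le0.73\cdot2^{-|\imath(x)+\log q|}$ and $\mathbb E[D^2]\le1.05$.*

**Proof:** Given $U$, the acceptable arrivals form a Poisson process of rate $\lambda q$ with i.i.d. values of pmf $A(x)/q$. The rate does not depend on $U$, which gives the independence. Since $\mathbb E[A(x)]=qP(x)$, we have $X\sim P$.

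Fix $x$ and put $p=P(x)$. On $\{X=x\}$, (3) holds with $D=\log(\min\{p,q\}/A(x))$. As $U$ goes around the circle, $A(x)$ rises with slope 1 from $A_0=(p+q-1)^+$ to $\min\{p,q\}$, stays there, and falls back with slope $-1$. If $A_0>0$, it stays at $A_0$ on a set of length $A_0$. Hence, for $A_0<t\le\min\{p,q\}$,
$$\mathbb E[A(x);A(x)<t]=A_0^2+2\int_{A_0}^tu\,du=t^2,$$
and the left side is zero for $t\le A_0$. Therefore $\Pr(A(x)<t\mid X=x)\le t^2/(pq)$. Taking $t=2^{-d}\min\{p,q\}$ gives (4), and integrating (4) gives the moment bounds. ∎

It follows that a window policy is unbiased even if its width, and a pause before it opens, depend on the previous value. Theorem 1 gives the age in the simplest case.

**Theorem 1.** *Rotating window encoding with a fixed width $q$ and no pause is unbiased. With $v=1/(\lambda q)$, its average age is*
$$\Delta=\frac32\mathbb E[L]+\frac v2+\frac{\operatorname{Var}[L]+v^2}{2(\mathbb E[L]+v)}.\tag{5}$$
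*If $h=H+\log q\ge2$, then*
$$h\le\mathbb E[L]\le h+\frac{2V+1}{h},\qquad\operatorname{Var}[L]\le2V+3.\tag{6}$$

**Proof:** By Lemma 1, the lengths and waiting times are all independent. Thus $\Delta=\mathbb E[L]+\mathbb E[Y^2]/(2\mathbb E[Y])$, which is (5).

The variable $I=\imath(X)+\log q$ has mean $h$ and variance $V$. From $I\le I^+\le I+(I-h)^2/(4h)$ we get $h\le\mathbb E[I^+]\le h+V/(4h)$. Chebyshev's inequality gives
$$\mathbb E[D]\le0.73\left(2^{-h/2}+\frac{4V}{h^2}\right)\le\frac{1+1.5V}{h}.$$
Finally, $\operatorname{Var}[L]\le2\operatorname{Var}[I^+]+2\mathbb E[D^2]\le2V+3$. ∎

The seed is essential for unbiasedness. Without it, $c_j$ is $\mathcal H_j$-measurable, so an unbiased policy has $\mathbb E[L_{j+1}\mid\mathcal H_j,T_{j+1}]\ge H$ and $\mathbb E[Y_j]\ge H+a$. Then $\mathbb E[Q_j]\ge\frac12\mathbb E[Y_j]^2+H\,\mathbb E[Y_j]$, and
$$\Delta\ge\frac32H+\frac1{2\lambda}.\tag{7}$$
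Balance needs no shared randomness. By the ergodic theorem, almost every fixed seed turns the policy of Theorem 1 into a balanced policy with the same age.

The next lemma limits how far any policy can shorten its codewords.

**Lemma 2.** *Consider any policy of Section II-A. For every measurable $\phi:[0,\infty)\to[0,\infty)$, possibly depending on $\mathcal H_j$,*
$$\mathbb E\left[\phi(W_j)\,2^{\imath(X_{j+1})-L_{j+1}}\,\middle|\,\mathcal H_j\right]\le\lambda\,\mathbb E\left[\int_0^{W_j}\phi(t)\,dt\,\middle|\,\mathcal H_j\right].\tag{8}$$
*Also, $\mathbb E[W_j\mid\mathcal H_j]\ge a$ and $\operatorname{Var}[W_j\mid\mathcal H_j]\ge a^2$.*

**Proof:** We use the compensation formula [12]: for a Poisson process $N$ of rate $\nu$ and a nonnegative predictable process $\psi$, we have $\mathbb E\int\psi\,dN=\nu\,\mathbb E\int\psi\,dt$.

Condition on the seed and the entire history at the $j$th delivery, so that $c_j$ and $\phi$ are fixed. Write $W=W_j$. The later arrivals of $x$ form a Poisson process of rate $\lambda P(x)$. The process $\psi(t)=\phi(t)\mathbf 1\{t\le W\}$ is predictable, and the transmitted update is one of the arrivals in $(0,W]$. Hence
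$$\mathbb E[\phi(W);X_{j+1}=x]\le\lambda P(x)\,\mathbb E\int_0^W\phi(t)\,dt.\tag{9}$$
Multiply (9) by $2^{-c_j(x)}/P(x)$, sum over $x$ and use (1). Averaging given $\mathcal H_j$ proves (8).

From now on, expectations are conditional on $\mathcal H_j$. Summing (9) without weights gives $\mathbb E[\phi(W)]\le\lambda\mathbb E\int_0^W\phi$. With $\phi=1$, this yields $w=\mathbb E[W]\ge a$. With $\phi(t)=2a(t-w+a)^+$ and $S=W-w+a$, it yields $2a\mathbb E[S^+]\le\mathbb E[(S^+)^2]$. Since
$$(W-w)^2-a^2=S^2-2aS\ge(S^+)^2-2aS^+,$$
the variance bound follows. ∎

For $\phi=1$, (8) reads $\mathbb E[2^{-L}/P(X)]\le\lambda\mathbb E[W]$. Thus doubling the mean wait can save one bit. We will also use a function $\phi$ concentrated near the typical waiting time, which limits the saving by the spread of $W$ as well as by its mean.

## IV. Minimum Age Under Unbiased Selective Encoding

In this section, the pmf and the arrival rate are arbitrary. Let $X,X'$ be independent with pmf $P$, and put
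$$b=1+a,\qquad\ell(x)=\big(\imath(x)-\log(\lambda b)\big)^+,\qquad\mu=\mathbb E[\ell(X)].$$
Let $\beta$ be the positive solution of
$$\beta^2=b^2+\mathbb E\left[\big((\ell(X)+b-\beta)^+\big)^2\right].\tag{10}$$
It exists and is unique because the left side increases from 0 to $\infty$ and the right side is positive and nonincreasing. Define
$$g(x)=(\ell(x)+b-\beta)^+,\qquad z(x)=(\beta-b-\ell(x))^+,\qquad y(x)=\beta+g(x)=\ell(x)+b+z(x),$$
$$v(x)=\max\left\{b,\min\left\{\sqrt\beta,\frac{\beta}{g(x)}\right\}\right\},\qquad r(x,x')=\min\left\{\log\frac{v(x)}b,\ \ell(x')\right\},$$
with $\beta/0=\infty$. Finally, let
$$\Gamma=\frac{\mathbb E[(y(X)+g(X'))\,r(X,X')]}{\mathbb E[y(X)]},\qquad\theta=\mu+\beta-\Gamma.\tag{11}$$

**Theorem 2.** *There is an absolute constant $C$ such that, for every pmf on a finite set and every $\lambda>0$,*
$$\theta-C\le\Delta_u\le\theta+18.$$
*The upper bound is achieved with positive integer codeword lengths by the following policy. After delivering $x$, pause for time $z(x)$. Then open a rotating window of width $1/(\lambda v(x))$, rounding its lengths up to positive integers.*

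The term $\mu+\beta$ is a water-filling age of the kind found in [6], for lengths about $\log(1+\lambda)$ bits below the Shannon lengths. The term $\Gamma$ is a further gain from spending part of each pause on a narrower window. The constant $C$ given by our proof is large, and we do not optimize it. Section V gives explicit bounds.

We first record some consequences of the definitions. By (10), $\beta\ge b>1$ and $\mathbb E[g(X)^2]=\beta^2-b^2$. With $\bar y=\mathbb E[y(X)]$, this gives
$$\mathbb E[g(X)]\le\beta,\qquad\beta\le\bar y\le2\beta,\qquad\theta\le3\beta.\tag{12}$$
We also have $0\le r\le\frac12\log\beta$, and so $0\le\Gamma\le\frac34\log\beta$. Therefore
$$r,\ \Gamma,\ v-b\in[0,\sqrt\beta],\qquad v^2\le b^2+\beta,\qquad g\cdot(v-b)\le\beta.\tag{13}$$

For any unbiased policy, write $g_j,z_j,y_j,v_j$ for the values at $X_j$, and let $r_j=r(X_j,X_{j+1})$. Define the deviations $Z_j=Y_j-y_j$ and
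$$\varepsilon_{j+1}=L_{j+1}-\big(\ell(X_{j+1})-r_j\big)=L_{j+1}-\big(\imath(X_{j+1})-\log(\lambda v_j)\big)^+.\tag{14}$$
For $j\ge2$, they satisfy
$$Z_j=W_j-z_j-b-r_{j-1}+\varepsilon_j.\tag{15}$$

**Lemma 3.** *For every unbiased policy and $j\ge2$,*
$$\mathbb E[Q_j-\theta Y_j]=\mathbb E\left[g_j(W_j-b)+\frac{Z_j^2-b^2}2+Z_j(\Gamma-r_j)+Y_j\varepsilon_{j+1}+g_j\varepsilon_j\right].\tag{16}$$

**Proof:** Unbiasedness gives $\mathbb E[Y_j\ell(X_{j+1})]=\mu\mathbb E[Y_j]$. The left side of (16) therefore equals
$$\mathbb E\left[\tfrac12Y_j^2-\beta Y_j+(\Gamma-r_j)Y_j+Y_j\varepsilon_{j+1}\right].$$
Since $Y_j-\beta=g_j+Z_j$, (10) gives
$$\mathbb E\left[\tfrac12Y_j^2-\beta Y_j\right]=\mathbb E\left[g_jZ_j+\tfrac12(Z_j^2-b^2)\right].$$
By (11), $\mathbb E[(\Gamma-r_j)Y_j]=\mathbb E[(\Gamma-r_j)Z_j+g_{j+1}r_j]$. By (15) and $g_jz_j=0$, we have $g_jZ_j=g_j(W_j-b-r_{j-1}+\varepsilon_j)$. The terms $\mathbb E[g_{j+1}r_j]$ and $\mathbb E[g_jr_{j-1}]$ cancel because the delivered values are i.i.d. ∎

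**Proof of Theorem 2:** *Upper bound.* Use the stated policy, with any window for the first update. It is unbiased by Lemma 1. Its waiting time is $W_j=z_j+v_j\mathcal E_j$, where $\mathcal E_j$ is a unit exponential independent of $(\mathcal H_j,X_{j+1},L_{j+1})$.

Rounding adds at most one bit. By (3) and (14), $\varepsilon_{j+1}$ is nonnegative, and its $L^2$ norm given $(\mathcal H_j,W_j)$ is at most $2.1$. By (15),
$$Z_j=v_j(\mathcal E_j-1)+K_j,\qquad K_j=v_j-b-r_{j-1}+\varepsilon_j,$$
and (13) gives $\|K_j\|_2\le3.1\sqrt\beta$.

Using (13) and the Cauchy–Schwarz inequality, the five terms of (16) have expectations at most
$$\beta,\qquad\tfrac12(1+3.1^2)\beta,\qquad3.1\beta,\qquad2.1\,\mathbb E[Y_j],\qquad2.1\beta.$$
Also, $\mathbb E[Y_j]=\bar y+\mathbb E[K_j]\ge\beta-\frac12\log\beta\ge0.73\beta$. Hence
$$\mathbb E[Q_j-\theta Y_j]\le11.6\beta+2.1\,\mathbb E[Y_j]\le18\,\mathbb E[Y_j]$$
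for $j\ge2$, and $\Delta\le\theta+18$.

*Lower bound.* Take any unbiased policy. Let $R_j=(-\varepsilon_j)^+$, and put
$$\Psi_j=g_j(W_j-b)+\frac{Z_j^2-b^2}2+Z_j(\Gamma-r_j)-(Y_j+g_{j+1})R_{j+1}.$$
By Lemma 3,
$$\mathbb E[Q_j-\theta Y_j]\ge\mathbb E[\Psi_j]+\mathbb E[g_{j+1}R_{j+1}]-\mathbb E[g_jR_j].\tag{17}$$

Fix $j\ge2$. In Steps 1 and 2, all expectations and norms are conditional on $\mathcal H_j$. We abbreviate $g=g_j$, $v=v_j$ and $R=R_{j+1}$, and set
$$w=\mathbb E[W_j],\qquad\omega=w-a,\qquad\tau=\|Z_j\|_2,\qquad\chi^2=\tau^2-a^2.$$
The difference $t_0=W_j-Z_j$ is $\mathcal H_j$-measurable. Lemma 2 thus gives $\omega\ge0$ and $\chi^2\ge\mathbb E[Z_j]^2$, and we take $\chi\ge0$.

*Step 1: the number of bits saved.* On $\{R>0\}$, (14) gives $2^R=2^{\imath(X_{j+1})-L_{j+1}}/(\lambda v)$. Apply (8) with $\phi=1$, and then with
$$\phi(t)=\frac1{1+(t-t_0)^2/\tau^2}.$$
The latter has integral at most $\pi\tau$ and satisfies $\mathbb E[1/\phi(W_j)]=2$. We obtain
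$$\mathbb E[2^R;R>0]\le\frac wv,\qquad\mathbb E[\phi(W_j)2^R;R>0]\le\frac{\pi\tau}v.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E[2^{R/2};R>0]\le2^{\eta/2},\qquad\text{where }\ \eta=\log^+\frac{\min\{w,2\pi\tau\}}v.$$
Thus $\xi=(R-\eta)^+$ satisfies $\mathbb E[2^{\xi/2};\xi>0]\le1$. Since $\xi^2\le9\cdot2^{\xi/2}$, we get
$$\|R\|_2\le\eta+3.\tag{18}$$
Using $a\le v$, $\tau\le a+\chi$ and $\log(1+u)\le2\sqrt u$, we also have
$$\eta\le2\sqrt{\omega/v},\qquad\eta\le3+2\sqrt{\chi/v}.\tag{19}$$

*Step 2: the cost of saving them.* Given $\mathcal H_j$, the variables $Z_j$ and $r_j$ are independent. By (13), $\mathbb E[Z_j(\Gamma-r_j)]\ge-\sqrt\beta\chi$. Further,
$$\|Y_j+g_{j+1}\|_2\le y_j+\tau+\beta\le3\beta+g+\chi,$$
and $\frac12(b^2-a^2)\le\beta$. Together with (18), these give
$$\mathbb E[\Psi_j]\ge g\omega-g+\tfrac12\chi^2-\beta-\sqrt\beta\chi-(3\beta+g+\chi)(\eta+3).\tag{20}$$

Put $u=\chi/\sqrt\beta$. From (19), $v\ge1$ and $\beta\ge1$,
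$$g\eta\le2g\sqrt\omega\le\tfrac12g\omega+2g,\qquad\chi(\eta+3)\le\beta(6u+2u^{3/2}).$$
By the definition of $v$, either $v\ge\beta/g$ or $v\ge\sqrt\beta$. In the first case, the first bound in (19) gives
$$3\beta\eta\le6\sqrt{\beta g\omega}\le\tfrac12g\omega+18\beta.$$
In the second case, the second bound gives $3\beta\eta\le9\beta+6\beta\sqrt u$. Substituting in (20), in both cases
$$\mathbb E[\Psi_j]\ge\beta\left(\tfrac12u^2-2u^{3/2}-7u-6\sqrt u-28\right)-6g\ge\tfrac14\chi^2-C_0\beta-6g$$
for an absolute constant $C_0>0$.

*Step 3: averaging.* Remove the conditioning and let $C_1=C_0+6$. By (12) and Jensen's inequality,
$$\mathbb E[\Psi_j]\ge\tfrac14(\mathbb E[Y_j]-\bar y)^2-C_1\beta.$$

Suppose that $\beta\ge16C_1$. If $\mathbb E[Y_j]<\beta/2$, the right side is at least $\beta^2/16-C_1\beta\ge0$. Otherwise, it is at least $-2C_1\mathbb E[Y_j]$. Now sum (17) over $j$. Its last two terms telescope and $\sum_{j\le N}\mathbb E[Y_j]\ge Na$, so $\Delta\ge\theta-2C_1$.

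If $\beta<16C_1$, then (12) gives $\Delta\ge0>\theta-48C_1$. Thus $C=48C_1$ works in both cases. ∎

The term $\Gamma$ cannot be absorbed into the constant. Let $\lambda=1$, give one value probability $1/2$, and spread the rest evenly over $2^m$ values. Then $\ell\in\{0,m\}$ and $\beta=(\sqrt2-1)m+O(1)$. For large $m$, we have $r=\frac12\log m+O(1)$ when the likely value is followed by an unlikely one, and $r=0$ otherwise. Theorem 2 gives
$$\Delta_u=\left(\sqrt2-\tfrac12\right)m-\frac{\sqrt2}8\log m+O(1).$$

## V. Optimal Window Width for Sources with Large Entropy

When $\imath(X)$ is concentrated, we can determine the constant term. The converse then needs only balance. Define
$$v_0=\max\left\{\frac1\lambda,\frac3{\ln2}\right\},\qquad h=H-\log(\lambda v_0).$$

**Theorem 3.** *If $h\ge2$, then*
$$\frac32h+\frac{v_0}2-\frac{V+\log^2h+4}h\ \le\ \Delta_b\ \le\ \Delta_u\ \le\ \frac32h+\frac{v_0}2+\frac{4V+v_0^2}h.\tag{21}$$
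*The upper bound is achieved by a rotating window of fixed width $1/(\lambda v_0)$. In particular, fix $\lambda$ and let $H\to\infty$ with $V=o(H)$. Then $\Delta_b$ and $\Delta_u$ both equal $\frac32H-G(\lambda)+o(1)$, where*
$$G(\lambda)=\begin{cases}-\dfrac1{2\lambda},&\lambda\le\dfrac{\ln2}3,\\[2mm]\dfrac32\log\dfrac{3\lambda}{\mathrm e\ln2},&\lambda\ge\dfrac{\ln2}3.\end{cases}\tag{22}$$

A balanced policy can correlate successive lengths, so (5) does not apply to it. The following lemma bounds what such correlation can gain, with or without the empty symbol.

Fix $N$, and let $J$ be uniform on $\{1,\dots,N\}$ and independent of everything else. Let $w=\mathbb E[W_J]$. Write $H_N$ and $V_N$ for the mean and variance of $\imath(X_{J+1})$. For a balanced policy, $H_N\to H$ and $V_N\to V$.

**Lemma 4.** *Let $\tilde L_j\le\min\{L_j,B\}$ be square-integrable, where $B\ge0$ is a constant, and let $\nu=\mathbb E[\tilde L_{J+1}]$. Then $\mathbb E[Y_J]\ge\nu+w-B/N$ and*
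$$\frac{\mathbb E[Q_J]}{\mathbb E[Y_J]}\ge\frac32\nu+\frac w2-\frac{\operatorname{Var}[\tilde L_{J+1}]}{2\mathbb E[Y_J]}-\frac B{2N}.\tag{23}$$

**Proof:** The first claim follows from $\sum_{j=1}^NL_j\ge\sum_{j=2}^{N+1}\tilde L_j-B$. For the second, use $Q_J\ge\frac12Y_J^2+Y_J\tilde L_{J+1}$ and
$$\tfrac12\operatorname{Var}[Y_J]+\operatorname{Cov}(Y_J,\tilde L_{J+1})\ge-\tfrac12\operatorname{Var}[\tilde L_{J+1}].$$
These give $\mathbb E[Q_J]\ge\frac12\mathbb E[Y_J]^2+\nu\mathbb E[Y_J]-\frac12\operatorname{Var}[\tilde L_{J+1}]$. Divide by $\mathbb E[Y_J]$ and apply the first claim. ∎

**Proof of Theorem 3:** By (5) and (6), the stated window has age at most
$$\frac32h+\frac{v_0}2+\frac{4V+3+v_0^2/2}h.$$
This gives the upper bound, since $v_0^2/2>3$.

For the lower bound, take a balanced policy. By Lemma 2, $w\ge a$ and $\mathbb E[2^{\imath(X_{J+1})-L_{J+1}}]\le\lambda w$. Define
$$\tilde L_j=\min\{L_j,\ \imath(X_j)-\log(\lambda w)+\log h\},\qquad R=\imath(X_{J+1})-\log(\lambda w)-\tilde L_{J+1}.$$
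Lemma 4 applies with $B=\max_x\imath(x)+\log h$. We have
$$R\ge-\log h,\qquad\mathbb E[2^R]\le1+1/h,\qquad\mathbb E[2^R;R>0]\le1.$$
By Jensen's inequality, and since $t^2\le1.13\cdot2^t$ for $t\ge0$,
$$\mathbb E[R]\le1.45/h,\qquad\mathbb E[R^2]\le\log^2h+1.13.$$
Consequently,
$$\nu\ge H_N-\log(\lambda w)-\frac{1.45}h,\qquad\tfrac12\operatorname{Var}[\tilde L_{J+1}]\le V_N+\log^2h+1.13.$$

Since $w\ge\log w$ and $\log v_0>2$, Lemma 4 gives $\mathbb E[Y_J]\ge h$ for large $N$. Over $w\ge a$, the convex function $\frac w2-\frac32\log(\lambda w)$ is smallest at $w=v_0$. Substituting in (23) and letting $N\to\infty$ proves the lower bound. Formula (22) is the value of $\frac32\log(\lambda v_0)-\frac{v_0}2$. ∎

In this regime, unbiased selection improves on (7) by a nonvanishing amount exactly when $\lambda>\frac{\ln2}3\approx0.231$. Above this rate, the asymptotically optimal window has a mean wait of $3/\ln2\approx4.33$ bit times, whatever the source.

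Theorem 3 also covers fast arrivals. Suppose each update is a block of $m$ i.i.d. letters of entropy $H_1$, and $\lambda=2^{m\rho}$ with $0\le\rho<H_1$. Then (21) gives $\Delta_u=\frac32m(H_1-\rho)+O(1)$, whereas (7) is at least $\frac32mH_1$.

## VI. Minimum Age with an Empty Symbol

We now require every arrival discarded by an idle transmitter to be announced, as in Section II-C. A narrow window then produces many empty symbols. Making them short uses up most of the Kraft sum and lengthens the other codewords. To quantify this, define
$$f(q)=(1+2q)\ln(1+2q)-(1-q)\ln(1-q)-3q,$$
$$G_e(\lambda)=\frac32\log\frac3{\mathrm e}-\min_{0<q\le1}\frac1{2q}\left(\frac{f(q)}{\ln2}+\frac1\lambda\right).\tag{24}$$

**Theorem 4.** *There is an absolute constant $C'$ such that, for every $\lambda>0$ and every pmf with $H\ge3$,*
$$\Delta_{b,e}\ge\frac32H-G_e(\lambda)-C'\,\frac{V+\log^2H}H.\tag{25}$$
*For fixed $\lambda$ and $H\to\infty$ with $V=o(H)$, both $\Delta_{b,e}$ and $\Delta_{u,e}$ equal $\frac32H-G_e(\lambda)+o(1)$. Moreover,*
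$$G_e(\lambda)<\frac32\log\frac3{\mathrm e}=\lim_{\lambda'\to\infty}G_e(\lambda').\tag{26}$$

**Proof:** *The function $G_e$.* We have $f(0)=0$, $f(1)=3\ln3-3>0$, and $f'(q)=\ln(1+3q-4q^3)$. Thus $f$ first increases and then decreases, so it is positive on $(0,1]$. Also, $f(q)/q\to0$ as $q\to0$. This proves (26).

Next, we claim that
$$G_e(\lambda)=\max_{0<q\le1,\ 0<c\le\infty}\left\{\frac32\log\frac{1-2^{-c}}q-\frac{a+(1-q)c}{2q}\right\},\tag{27}$$
with $0\cdot\infty=0$. For fixed $q$, the expression is concave in $c$ and is largest at $2^{-c}=(1-q)/(1+2q)$. Substituting this value gives (24). Taking $q=1$ shows that $G_e(\lambda)\ge-a/2$.

*Achievability.* Let $(q,c)$ attain (27). Use a rotating window of width $q$. Give the empty symbol length $c$, and add $-\log(1-2^{-c})$ to the other lengths. If $q=1$, no empty symbol is needed.

Whatever the rotation, each arrival that finds the transmitter idle is accepted with probability $q$. Hence the waiting time $W$ is independent of the rotation and of the delivered value, and the policy is unbiased. The mean of $W$ is $(a+(1-q)c)/q$, and its variance does not depend on $P$. By (6),
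$$\mathbb E[L]=H+\log\frac q{1-2^{-c}}+o(1),\qquad\operatorname{Var}[L]=o(H).$$
As in (5), $\Delta=\frac32\mathbb E[L]+\frac12\mathbb E[W]+o(1)$, which equals $\frac32H-G_e(\lambda)+o(1)$.

*Converse.* Take a balanced policy. Let
$$\tilde L_j=\min\{L_j,\imath(X_j)+\log H\},\qquad R_j=\imath(X_j)-\tilde L_j.$$
In the waiting period $W_j$, let $M$ arrivals find the transmitter idle. The last is sent, and the others are announced.

On $\{M\ge i\}$, condition on the seed and the entire history at the start of the $i$th idle interval. Let $c^{(i)}$ be the length of the empty symbol, and let $\kappa_i\le1-2^{-c^{(i)}}$ be the Kraft sum of the other codewords. Let $q_i$ be the conditional probability that the next arrival is sent. That arrival has pmf $P$, so conditionally
$$\mathbb E\left[2^{\imath(X_{j+1})-L_{j+1}};M=i\right]\le\kappa_i.\tag{28}$$
Unconditionally,
$$\mathbb E\sum_{i\le M}q_i=1,\qquad\mathbb E[W_j]=\mathbb E\sum_{i\le M}\left(a+(1-q_i)c^{(i)}\right).\tag{29}$$

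By (28) and Jensen's inequality, the conditional value of $\mathbb E[R_{j+1};M=i]$ is at most
$$q_i\log\left(\frac{\kappa_i}{q_i}+\frac1H\right)\le q_i\log^+\frac{\kappa_i}{q_i}+\frac{2q_i}H,$$
where both sides are read as zero if $q_i=0$. We also have
$$\frac32q_i\log^+\frac{\kappa_i}{q_i}-\frac12\left(a+(1-q_i)c^{(i)}\right)\le q_iG_e(\lambda).$$
This follows from (27) if $\kappa_i>q_i>0$, and from $G_e(\lambda)\ge-a/2$ otherwise. Sum over $i$ using (29), and then average over $J$. With $R=R_{J+1}$, this gives
$$\frac32\mathbb E[R]-\frac w2\le G_e(\lambda)+\frac3H.\tag{30}$$

It remains to control the variance term in (23). Since $\kappa_i\le\min\{1,c^{(i)}\}$, (28) gives
$$\mathbb E[2^{R_{j+1}};R_{j+1}>0]\le\mathbb E\sum_{i\le M}\kappa_i\le1+\mathbb E\sum_{i<M}c^{(i)}\le1+\mathbb E[W_j].$$
As in the proof of Theorem 3, $(R-\log(1+w))^+$ therefore has second moment at most $1.13$. Since $R\ge-\log H$,
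$$\|R\|_2\le\log H+\log(1+w)+1.1.$$

Apply Lemma 4 with $\nu=H_N-\mathbb E[R]$ and $B=\max_x\imath(x)+\log H$. By (26), (30) and $H\ge3$, we have $\mathbb E[R]\le w/3+1$. Hence $\mathbb E[Y_J]\ge(H+w)/2$ for large $N$. The variance term in (23) is then at most
$$\frac{2V_N+2\left(\log H+\log(1+w)+1.1\right)^2}{H+w}=O\!\left(\frac{V_N+\log^2H}H\right),$$
uniformly in $w\ge0$. By (30), $\frac32\nu+\frac w2\ge\frac32H_N-G_e(\lambda)-3/H$. Letting $N\to\infty$ proves (25). ∎

We note that $G_e(\infty)=G(\ln2)$. In this regime, a transmitter that announces its discards cannot, at any arrival rate, do better than a silent one with $\ln2$ arrivals per bit time.

## VII. Numerical Results

In this section, we evaluate the formulas above. First, let $P$ be uniform on 1024 values and let $\lambda=10$. By (7), every unbiased policy without a seed has age at least $15.05$. For a rotating window of width $1/32$, Lemma 1 and (5) give an age below $9.8$. The delivered values are i.i.d. uniform in both cases.

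Next, consider the Zipf pmf $P(x_i)\propto i^{-s}$ on $n$ values used in [2], with $0\le s<1$. Comparing sums with integrals gives $H=\log n+c_s+o(1)$ and $V=O(1)$, where $c_s$ depends only on $s$. Thus Theorems 3 and 4 apply as $n\to\infty$.

A highest $k$ policy that accepts a fixed fraction $q$ of the arrivals has $k/n\to q^{1/(1-s)}$, and it delivers a Zipf pmf on $k$ values. Its age has the form (5). The entropy bound and the Shannon lengths show that its minimum age is
$$\frac32\left(H-\frac{\log(1/q)}{1-s}\right)+\frac1{2\lambda q}+o(1).$$
At the same $q$, the rotating window shortens the mean length by $\log(1/q)+o(1)$. It therefore keeps a fraction $1-s$ of the shortening while removing all of the bias.

Table I lists the resulting limits for $s=0.4$. The error terms in (21) decay slowly, so the entries describe large alphabets.

**Table I.** Limiting reduction in age, in bit times, relative to encoding every value, for the Zipf pmf with $s=0.4$ and $n\to\infty$.

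| $\lambda$ | Highest $k$, best fixed $q$ (biased) | Best unbiased policy | Best unbiased policy with an empty symbol |
|---|---|---|---|
| 1 | 4.02 | 1.51 | 0 |
| 10 | 11.87 | 6.04 | 0 |
| 100 | 20.13 | 10.98 | 0.08 |

## VIII. Conclusions

We studied selective encoding when the receiver must obtain an unbiased sample of the source. Rotating the selected set with a shared seed meets this requirement and can take the age below the entropy bound. For every finite pmf and arrival rate, an explicit policy of this kind is within an absolute constant of the best unbiased policy. For real lengths, large entropy and varentropy $o(H)$, we found the minimum age up to $o(1)$, both with and without an empty symbol. In that regime, the gain from silent selection grows as $\frac32\log\lambda$, while the gain with an empty symbol stays bounded.

Two questions remain open. We have not found the best constants in Theorem 2. We have also not determined the minimum age of merely balanced policies when the varentropy is much larger than the entropy.

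## References

[1] S. Kaul, R. D. Yates, and M. Gruteser. Real-time status: How often should one update? In *IEEE Infocom*, 2012.

[2] M. Bastopcu, B. Buyukates, and S. Ulukus. Selective encoding policies for maximizing information freshness. arXiv:2004.06091, 2020.

[3] P. Mayekar, P. Parag, and H. Tyagi. Optimal source codes for timely updates. *IEEE Transactions on Information Theory*, 66(6), 2020.

[4] J. Zhong, R. D. Yates, and E. Soljanin. Timely lossless source coding for randomly arriving symbols. In *IEEE ITW*, 2018.

[5] P. Agheli, N. Pappas, and M. Kountouris. Semantics-aware source coding in status update systems. arXiv:2203.08508, 2022.

[6] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff. Update or wait: How to keep your data fresh. *IEEE Transactions on Information Theory*, 63(11), 2017.

[7] W. G. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 20(3), 1949.

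[8] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan. The communication complexity of correlation. *IEEE Transactions on Information Theory*, 56(1), 2010.

[9] D. Goc and G. Flamich. On channel simulation with causal rejection samplers. In *IEEE ISIT*, 2024. arXiv:2401.16579.

[10] A. R. Barron. *Logically Smooth Density Estimation*. PhD thesis, Stanford University, 1985.

[11] W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 13(7), 1967.

[12] P. Brémaud. *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.
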